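# Uncomputable firing rates in exponential spiking networks in the limit of vanishing relaxation

Claude

*Autonomous unpublished manuscript*

## Abstract

Replica-mean-field calculations estimate the stationary firing rates of exponential Galves–Löcherbach networks from their synaptic weights. Yu and Taillefumier developed them for a finite relaxation time $\tau$ and left open the limit $\tau\to\infty$, including the question of ergodicity. We determine the worst-case accuracy that any algorithm can reach in this limit at weak coupling. We consider identical neurons with base rate $h$ and rational weights, and we allow a neuron to have both excitatory and inhibitory outputs.

With a fixed number of neurons and arbitrarily weak total coupling $g$, we construct networks that are ergodic at $\tau=\infty$ and in which one neuron fires at a rate close to $h$ if a given Turing machine halts, and close to $0$ otherwise. The same rate estimates hold for every finite $\tau$ above a threshold that depends on the network. Consequently, the best worst-case error of an algorithm on ergodic networks without relaxation lies between $h/2$ and $e^{g}h/2$, and a constant guess achieves the upper value. We also prove that ergodicity at $\tau=\infty$ is $\Sigma^0_2$-complete, so it cannot be decided even with an oracle for the halting problem.

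## Author summary

Mean-field theories aim to predict how fast the neurons of a circuit fire without simulating it. We study noisy neurons that keep their inputs in memory until their next spike. Such a neuron can hold a large number in the form of accumulated inhibition, and a circuit of fixed size can use these numbers to run any program. We arrange for the outcome of the program to set the long-run firing rate of one neuron. As a result, no prediction method for these weakly coupled circuits has an appreciably better worst case than guessing half the base rate.

## Introduction

The replica-mean-field (RMF) approach approximates a finite spiking network by one in which each neuron receives independent Poisson inputs [1, 2]. Yu and Taillefumier [3] extended it to exponential Galves–Löcherbach (EGL) networks, which combine excitation, inhibition and a reset after each spike. Their method applies to any network topology and agrees well with simulations in their examples. It is natural to ask whether this method, or a refinement that accounts for correlations, could be made accurate throughout the parameter space.

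Two limits are singled out in [3]: vanishing base rate, $h\to0$, and vanishing relaxation, $\tau\to\infty$. The first is the basis of the RMF calculation. In the second, the calculation becomes ill-conditioned, and the authors leave open whether the finite network is ergodic. Ergodicity criteria exist for some related inhibitory models without leak [4, 5], so one might hope for a criterion here, followed by a better numerical scheme.

Here we show that neither exists. Let $g$ bound the total absolute synaptic weight received by a neuron, in units of its inverse excitability. All stationary rates lie in $[0,e^gh]$, so a constant guess errs by at most $e^gh/2$. We prove that for every $g>0$, every algorithm has worst-case error at least $h/2$ on networks without relaxation. This holds for a fixed number of neurons, and even if the algorithm is only given ergodic networks. The bound also applies to algorithms that predict, from the weights alone, the rates at all sufficiently large finite $\tau$. We further prove that ergodicity without relaxation is $\Sigma^0_2$-complete. Our networks use outputs of both signs from the same neuron, as the EGL model permits.

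Deterministic spiking networks have long been known to simulate Turing machines [6]. Gamarnik proved that stability of constrained random walks is undecidable [7], and Gamarnik and Katz did so for the Skorokhod problem with a given initial state [8]. Recently, Baeumer and Kresin proved that stationarity is undecidable for signed ReLU Hawkes processes [9]. These results concern the existence of a stable regime.

The closest result on stationary values is also due to Gamarnik [10]. He showed that comparing a stationary probability exactly with a rational number is undecidable, but that the probability can be approximated to any accuracy when a Lyapunov function is supplied. Noncomputable statistics also occur in deterministic maps [11], where adding noise on a compact state space restores computability [12]. We know of no earlier result showing that the rates of an ergodic spiking network admit no nontrivial approximation.

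Our construction borrows several ideas. These are an expanding oscillation as in unstable queueing networks [13], counter machines driven by a cyclic clock [8], restarts with a growing time budget [14], and noisy computation with summable error probabilities [15]. We add two ingredients. First, the network uses the fluctuation between two Poisson inputs as its unit of counting, which lets it recover from any corrupted state. Second, the simulated program examines its own network and keeps the oscillation growing until the computation dominates the stationary law.

We first define the model and the network. We then analyze one oscillation, deduce the lower bounds, and discuss their scope.

## Modeling and theory

### Dynamics with or without relaxation

An EGL network has $K$ neurons with internal variables $x_i$. Neuron $i$ spikes with intensity $he^{ax_i}$. At a spike, $x_i$ resets to $0$ and each $x_j$, $j\ne i$, jumps by $\mu_{ji}$. Between spikes, $\dot x_i=-x_i/\tau$, where $0<\tau\le\infty$. We choose units such that $h=a=1$ and take the weights to be rational. The *coupling* is
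$$g=\max_i\sum_j|\mu_{ij}|.$$

We build the process from independent unit Poisson measures $\mathcal P_i$ on $\mathbb R_+^2$. A point of $\mathcal P_i$ at time $t$ is a spike if its height is at most $e^{x_i(t-)}$. Let $N_i(s,t]$ count the spikes, and let $\Pi_i^\vartheta(s,t]$ count the points of height at most $e^\vartheta$.

A spike not counted by $\Pi_i^\vartheta$ requires an excitatory input larger than $\vartheta$ since the previous spike of $i$. Hence $N_i\le\Pi_i^\vartheta+1+(g/\vartheta)\max_jN_j$ on any interval. For $\vartheta>g$ this gives
$$\max_iN_i(s,t]\le\frac{1+\max_i\Pi_i^\vartheta(s,t]}{1-g/\vartheta}.\tag{1}$$
In particular, the process does not explode.

For finite $\tau$ the dynamics is ergodic [3]. For $\tau=\infty$, once every neuron has spiked, the state depends only on the order of past spikes. These states form a countable set on which the process is an irreducible Markov chain. We call the network *ergodic* if this chain is positive recurrent.

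Let $x^*$ be the state of this chain after neurons $1,\dots,K$ spike consecutively in that order. Start from $x^*$, and let $\sigma$ be the first spike time at which the resulting state is $x^*$. Ergodicity means $\mathbb E\sigma<\infty$. Throughout, $\sigma$ refers to $\tau=\infty$.

In all ergodic cases, the stationary rates are $\beta_i=\lim_t\mathbb EN_i(0,t]/t$.

**Proposition 1.** *Every ergodic network satisfies $\beta_i\le e^g$.*

*Proof.* By (1), $\bar\beta=\max_i\beta_i$ is finite. The positive potential removed by resets must first be supplied by excitation. At stationarity, for every $b>0$, this gives
$$t\,\mathbb E[e^{x_i}\min(x_i^+,b)]\le b+g\bar\beta t.$$
Let $t\to\infty$ and then $b\to\infty$. Jensen's inequality yields $\beta_i\log^+\beta_i\le g\bar\beta$. Now choose $i$ with $\beta_i=\bar\beta$. ∎

### Counter machines with two flags

A counter machine has finitely many counters with values in $\mathbb N$, and finitely many instructions of two kinds.

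- An *increment* $\iota$ adds one to a counter $c$ and goes to an instruction $\iota'$.
- A *test* $\iota$ goes to $\iota''$ if counter $c$ is zero. Otherwise it subtracts one and goes to $\iota'$.

Our machines never stop. By duplicating instructions, we may assume that none goes to itself. Each instruction carries two bits, the *$Z$-flag* and the *$Y$-flag*. The input $\nu$ is placed in counter $1$, and the other counters start at zero.

We fix one universal machine $M$ [16]. On input $\nu$, it interprets the $\nu$-th program. Programs may set either flag, and $M$ holds the current flags in its finite control.

The network will store numbers in *registers* $U$, $V$ and $R_c$. Between instructions, their ideal contents are $U=u$, $V=0$ and $R_c=(2k_c+1)u$, where $u$ is a unit and $k_c$ is the value of counter $c$. We split each instruction into *stages*. A stage repeats a fixed change until a register that it drains is empty.

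| Stage | Change of $(U,V,R_c)$ | Trigger | Successors |
|---|---|---|---|
| $\iota_0$, increment | $(-1,+1,+2)$ | $V$ | $\iota_1$ |
| $\iota_0$, test | $(-1,+1,-2)$ | $V$ | $\iota_1,\ \iota_2$ |
| $\iota_1$ | $(+1,-1,0)$ | $U$ | $\iota'_0$ |
| $\iota_2$, tests only | $(+1,-1,+2)$ | $R_c$ | $\iota''_0$ |

The next stage is the successor whose trigger has just emptied. In a test with $k_c=0$, register $R_c$ empties when $U=u/2$, and stage $\iota_2$ undoes the transfer. In every other case, $U$ empties while $R_c\ge u$. The stages therefore simulate $M$. We denote the initial stage by $q_0$.

We will use four properties of the table.

- At the start of a stage, its trigger is empty and every other register holds at least $u/2$.
- Each stage refills its own trigger.
- Each register drained by a stage triggers exactly one of its successors, and every successor arises in this way.
- No two stages are successors of each other.

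### Construction of the network

The weights are $\mu=\varepsilon W$, with $W$ an integer matrix. The *depth* of neuron $i$ is $d_i=\max(-x_i,0)/\varepsilon$. A neuron is *on* if $d_i=0$, and *silent* during an interval if it does not spike there. Any spike turns the spiking neuron on, and a neuron stays on until one of its inhibitors spikes.

The neurons have the following roles.

- Two *sources* $O,O'$ have no inputs and stay at $x=0$, so they emit Poisson trains.
- Three *clock* neurons $C_1,C_2,C_3$ turn on in succession.
- Two *timers* $A,A'$ turn on at slightly different times in each clock cycle.
- The *eraser* $E$ keeps the machine blank until the first timer turns on.
- The *loaders* $I,I'$ initialize the machine until the second timer turns on.
- Each register is a neuron whose depth is its content.
- Each stage $q$ has a *selector* $S_q$ and a *pump* $P_q$.
- Neurons $Z$ and $Y$ report the flags.

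Fix an integer $m\ge1$ and an input $\nu$. The table gives the ordinary synapses of $W$.

| Neuron | Inputs |
|---|---|
| $C_1$ | $+1$ from $O$; $+9$ from $Z$; $-100m$ from $C_2$ |
| $C_2$ | $+30m$ from $O$; $-(30m+1)$ from $C_3$ |
| $C_3$ | $+1$ from $O$; $-2$ from $C_1$ |
| $A$ (resp. $A'$) | $+1$ from $O$ (resp. $O'$); $-2$ from $C_2$ |
| $E$ | $-1$ from each timer |
| $I$ (resp. $I'$) | $+1$ from $O$; $-2$ from $A$ (resp. $A'$) |
| $S_q$ | $+1$ from the trigger of $q$; $-2$ from each $S_p$, $p\ne q$, unless $q$ is a successor of $p$; $-2$ from each loader, unless $q=q_0$ |
| $P_q$ | $+1$ from $O$; $-5$ from each $S_p$ with $p\ne q$, from each register drained by $q$, and from each loader |
| Registers | from $P_q$: minus the change prescribed by $q$; from each loader: $+1$ for $V$, $-(2\nu+1)$ for $R_1$, and $-1$ for the others |
| $Z$, $Y$ | $+1$ from $O$; $-2$ from each selector whose instruction has the corresponding flag equal to $0$ |

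Let $w_0$ be the largest total absolute ordinary weight received by a neuron, and set
$$T=1100m\,(300m)^5,\qquad L=5w_0T,\qquad B=100mL.$$

All neurons other than the sources and the clock are *auxiliary*. Auxiliary neurons other than the timers are *workers*. We add *erasing* synapses of weight $+B$:

- from $C_1$ and $C_3$ to each timer;
- from $C_1$ and $C_2$ to each worker;
- from $E$ to each other worker.

Finally, let $w=\max_i\sum_j|W_{ij}|$ and $\delta=1/(1000w)$. Take any rational $\varepsilon>0$ with $\varepsilon w\le\delta^2/16$. The number $K$ of neurons depends only on $M$.

The *amplitude* of a state is the largest depth of a clock neuron. Its *size* $\|x\|$ is the larger of the amplitude and $L^{-1}$ times the largest auxiliary depth. A state is *regular* if
$$d_{C_1}=0,\qquad d_{C_3}\le2,\qquad \|x\|=d_{C_2}\le2\tau.$$

## Analytical methods

### Removing relaxation by rescaling

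This section follows the network at a large scale $D\le20w_0\tau$. We replace time $t$ by $\tau(e^{t/\tau}-1)$, multiply potentials and depths by $e^{t/\tau}$, and count a spike at time $t$ with weight $e^{t/\tau}$. Nothing changes when $\tau=\infty$. We work up to rescaled time $TD$, so spike weights lie in $[1,1+20w_0T]$.

In this section, times and depths are rescaled unless called *real*. Size and regularity always refer to the real state.

Let $n_i$ be the weighted spike count, and let $J_i=\sum_jW_{ij}n_j$ be the input. The rescaled variables do not relax: between spikes of $i$, the rescaled value of $x_i/\varepsilon$ changes exactly by $J_i$. Considering the last spike of $i$ gives
$$d_i(t)\le\max\Big\{d_i(s)-J_i(s,t],\ \sup_{s\le r\le t}\big(-J_i(r,t]\big)\Big\}.\tag{2}$$

Asymptotic notation refers to $D\to\infty$. Implicit constants and thresholds depend only on $W$ and $\varepsilon$, and on an instruction index $k$ when one is specified. They do not depend on $\tau$ or on the initial state. They are computable from these data, because every estimate below comes from an explicit inequality.

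### Behavior of a weakly coupled neuron

We say that $j$ *dominates* $i$ on $[s,t)$ if $j$ is on throughout this interval and
$$W_{ij}+\sum_kW_{ik}^+\le-1,$$
where the sum runs over the neurons $k$ that spike in $(s,t)$. Set $\eta=\log^7D$.

**Lemma 1.** *There is an event $\mathcal G_D$ of probability $1-O(D^{-2})$ on which the following hold up to time $TD$.*

*(i) We have $n_i(s,t]\le(1+\delta)(t-s)+\eta$. If $i$ is on throughout $[s,t)$, then $n_i(s,t]\ge(1-\delta)(t-s)-\eta$. The same bounds hold for $N_i$ in real time.*

*(ii) No neuron spikes from a depth of $\eta$ or more.*

*(iii) If $j$ dominates $i$ on $[s,t)$, then $i$ is silent on $(s+\eta,t]$ and $d_i(t)=d_i(s)-J_i(s,t]+O(\eta)$.*

*Proof.* Put $\ell=\lceil\log^2D\rceil$ and use (1) with $\vartheta=\delta/4$. Note that $e^{\delta/4}/(1-\delta/4)<1+\delta$, and that a neuron that is on spikes at every point of $\Pi_i^0$. Chernoff bounds and a union bound over integer intervals give (i) in real time, with error $\ell$. Spike weights are increasing and bounded, so integration by parts gives the rescaled version with error $O(\ell)$.

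Except with probability $O(De^{-\varepsilon\ell})$, no Poisson point has height below $e^{-\varepsilon\ell}$. Then no neuron spikes from a real depth of $\ell$ or more. This proves (ii).

For (iii), divide real time into blocks $(r,r+\ell^2]$. For a neuron $i$, a block and a constant $c$, consider these conditions, the last two for all $0\le v\le\ell^2$:

- $\Pi_i^0(r,r+1]\ge1$;
- $\Pi_k^0(r,r+v]\ge(1-\delta)v-c$ for all $k\ne i$;
- the right side of (1) on $(r,r+v]$ is at most $(1+\delta)v+c$.

For large $c$, they hold together with probability at least $1/2$. Put $c'=w(3c+5)$, and let $\mathcal R$ be the set of points at times $r+v$, $1<v\le\ell^2$, with height at most $e^{\varepsilon(c'-v/2)}$. Its area is bounded independently of $D$.

Call the block *successful* if the conditions hold and $\mathcal P_i$ has no point in $\mathcal R$. Deleting the points of $\mathcal P_i$ in $\mathcal R$ preserves the conditions, so success has probability at least $e^{-|\mathcal R|}/2$. Blocks are independent. With the required probability, every run of $\ell$ blocks therefore contains a successful block for each $i$.

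Suppose that $j$ dominates $i$ during a successful block. The first condition makes $x_i\le0$ at some time in $(r,r+1]$, so $x_i(r+1)\le\varepsilon w(c+2)$. Until the next spike of $i$, the other conditions give
$$x_i(r+v)\le\varepsilon(c'-v/2).$$
Relaxation contributes only $O(\ell^4/\tau)=o(1)$ to this estimate. Since $\mathcal R$ is empty, $i$ does not spike again in the block, and it ends the block at real depth at least $\ell^2/2-c'$.

While domination lasts, the subsequent cumulative input is at most $O(\ell)$. The real depth thus stays above $\ell$, and $i$ remains silent. A successful block occurs within time $O(\ell^3)\le\eta$, which proves the first claim of (iii).

The formula in (iii) follows from (i) and (ii) if $t-s\le2\eta$. Otherwise, let $s'$ be the last spike of $i$ in $(s,t]$. If there is none, let $s'$ be the first time from $s$ on at which $x_i\le0$. Then $s'-s=O(\eta)$ and $d_i(s')=d_i(s)+O(\eta)$. After $s'$, the potential follows its cumulative input, which is at most $O(\eta)$. The formula follows. ∎

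On $\mathcal G_D$, a neuron that is on acts as a current of unit strength. We say that a depth changes at *speed* $v$ if its change over a duration $t$ is $(v\pm10^{-3})t+O(\eta)$. The tolerance is $\delta w=10^{-3}$. A neuron *rises* when its depth decreases and *sinks* when its depth increases. By (ii), a rising neuron follows its input until its depth is $O(\eta)$.

### Clock phases and recovery from arbitrary states

Clock indices are taken modulo $3$, so the only inhibitor of $C_k$ is $C_{k+1}$. Suppose that $C_k$ is on and $C_{k+1}$ is not. *Phase $k$* lasts until $C_{k+1}$ turns on.

During this phase, $C_{k+1}$ is silent, so $C_k$ stays on and dominates $C_{k-1}$. After time $\eta$, neuron $C_{k-1}$ is silent and $C_{k+1}$ rises without inhibition. Whatever $Z$ does, Lemma 1 gives these speeds.

| Phase | Rising neuron and speed | Sinking neuron and speed |
|---|---|---|
| 1 | $C_2$: $30m$ | $C_3$: $1$ |
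| 2 | $C_3$: $1$ | $C_1$: between $100m-10$ and $100m-1$ |
| 3 | $C_1$: between $1$ and $10$ | $C_2$: $1$ |

In phase 3, the rising speed is $10$ while $Z$ is on and $1$ while $Z$ is silent.

Suppose that a phase 2 is followed by a phase 3 ending at time $t$. Then $C_1$ is on, and $C_3$ has real depth at most $2$. The real depth of $C_2$ is at most $(1.001t+O(\eta))/(1+t/\tau)\le2\tau$. The state is therefore regular, provided that $C_2$ realizes its size.

**Lemma 2.** *Start from any state of size $D\le20w_0\tau$. With probability $1-O(D^{-2})$, the size stays below $LD$ up to time $TD$, and by that time the network visits a state that is regular or has size at most $D/2$.*

*Proof.* On $\mathcal G_D$, no depth grows by more than $2w_0TD$. This gives the first claim. Put $t_0=1100mD$. We first show that
$$n_{C_k}(0,t_0]+n_{C_{k+1}}(0,t_0]\ge D\quad\text{for each }k.\tag{3}$$

Call a real unit interval *good* if $\Pi_O^0$ has a point in its first half and $\Pi_{C_k}^0$ has one in its second half. This has probability $(1-e^{-1/2})^2>0.15$. Give each interval the spike weight at its left end. By Hoeffding's inequality, the good intervals before $t_0$ have total weight at least $110mD$, with the required probability.

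Suppose that neither $C_k$ nor $C_{k+1}$ spikes in a good interval. Then $C_k$ is still at negative potential after the spike of $O$, so its depth has dropped by at least the weight of the interval. The total of all drops is at most $D+100m\,n_{C_{k+1}}$. Therefore
$$110mD\le n_{C_k}+n_{C_{k+1}}+D+100m\,n_{C_{k+1}},$$
which implies (3).

By (3), every auxiliary neuron receives excitation at least $BD$ before $t_0$. This exceeds its initial depth plus all its inhibition, so it is on at some time before $t_0$. All auxiliary depths are consequently at most $2w_0TD\le LD/2$ on $[t_0,TD]$.

We are done if the amplitude is at most $D/2$ at some time in this window. Suppose that it is not. While no clock neuron is on, none spikes and all three rise. Hence one turns on. They are not all on, so some phase $k$ is then in progress. At its end, $C_k$ and $C_{k+1}$ have bounded depth. Thus $C_{k+2}$ carries the amplitude, and phase $k+1$ begins.

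Within four phases, a phase 2 is followed by a complete phase 3. At its end $C_2$ realizes the size, so the state is regular.

Each of these at most five waiting periods lasts at most twice the amplitude at its start. At a time $t\ge t_0$, the amplitude is at most $103mt$. Each period therefore multiplies the elapsed time by less than $300m$, and all of them end before $TD$. ∎

### Computation during one round

From a regular state, let $t_1<t_2<t_3$ be the successive times at which $C_2$, $C_3$ and $C_1$ turn on. We call $[0,t_3]$ a *round*. A flag *settles at $b$ by step $k$* if it equals $b$ from the $k$-th instruction onward in the run of $M$ on input $\nu$.

**Lemma 3.** *Start from a regular state of size $D$. With probability $1-O(D^{-1/4})$, the round ends in a regular state at a time $t_3\in[D/4,4D]$, and the amplitude stays of order $D$ throughout. Let $D'=d_{C_2}(t_3)$, and let $\rho$ be the real duration of the round. On the same event, $\rho\ge D/36$, and the following hold when $D$ is large in terms of $k$.*

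*(a) If the $Z$-flag settles at $1$ by step $k$, then $D'\le D/2$. If it settles at $0$ by step $k$, then $D'\ge2D$.*

*(b) If the $Y$-flag settles at $y$ by step $k$, then $|N_Y(0,\rho]-y\rho|\le3\rho/m$.*

*Proof.* We work on $\mathcal G_D$.

**The clock.** By the table of speeds, phases 1 and 2 each last $D/(30m)$, up to a relative error of $0.4\%$. It follows that
$$2.98D\le d_{C_1}(t_2)\le3.35D.\tag{4}$$
Both $t_3-t_2$ and $D'$ then lie in $[0.29D,3.4D]$, and the amplitude stays of order $D$.

During phase 1, every auxiliary neuron receives net input at speed at least $B/2$, for a time at least $D/(31m)$. Its initial depth is at most $LD$. By (2), its depth at $t_1$ is $O(\eta)$. Its depth at $t_3$ is thus at most $8w_0D\le LD'$, so the final state is regular.

Since $D\le2\tau$, spike weights are at most $9$ during the round. Hence $\rho\ge t_3/9\ge D/36$.

**The timers.** From $t_1+\eta$ to $t_2$, neuron $C_2$ dominates both timers, which sink at speed $1$. From $s_0=t_2+\eta$ until $t_3$, both $C_1$ and $C_2$ are silent. The timers then rise at speed $B+1$, turn on at times $\theta$ and $\theta'$, and stay on until $t_3$. Both $\theta-t_2$ and $\theta'-t_2$ are of order $D$ and at most $D/(29mB)$.

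Write $\theta_-\le\theta_+$ for these two times in order. We claim that, outside an event of probability $O(D^{-1/4})$,
$$D^{1/4}\le\theta_+-\theta_-\le D^{2/3}.\tag{5}$$

The timers share all their inputs except the sources. For $t_1\le t\le\theta_-$, their depths therefore differ by $n_{O'}(t_1,t]-n_O(t_1,t]+O(\eta)$. By Chernoff bounds, the two counts differ by at most $D^{2/3}$ on all subintervals of $[0,4D]$, with probability $1-O(D^{-2})$. This gives the upper bound.

For the lower bound, put
$$\xi(t)=d_{A'}(s_0)-B\,n_{C_3}(s_0,t]-n_{O'}(s_0,t].$$
Since $\xi(\theta')=O(\eta)$, failure of the lower bound implies $\xi(\theta)=O(D^{1/4})$.

From the stopping time $s_0$, run the subnetwork $\{O,C_3,A\}$ in isolation with the same Poisson measures. Let $\tilde\theta$ be the time at which $A$ turns on in this copy. On $\mathcal G_D$, the copy agrees with the true process until $t_3$, so $\tilde\theta=\theta$.

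Now condition only on the past at $s_0$ and on the copy. The future of $O'$ is independent of both. Whenever $\tilde\theta\le4D$ and $\tilde\theta-s_0$ is of order $D$, the variable $n_{O'}(s_0,\tilde\theta]$ is compound Poisson, with bounded jumps and variance of order $D$. By the Berry–Esseen inequality, it falls in a given interval of length $O(D^{1/4})$ with probability $O(D^{-1/4})$. This proves (5).

**Loading.** The timers are silent from $t_1+O(\eta)$ until they turn on. Hence $E$ is on from $t_1+O(\eta)$ until $\theta_-$. By (2), neurons $C_2$ and $E$ keep every worker at depth $O(\eta)$ until $\theta_-$.

The first timer then dominates $E$. From $\theta_-+\eta$ until $t_3$, no erasing synapse acts on a worker. From then on, the first timer also dominates its loader. The other loader stays on until $\theta_+$ and is silent after $\theta_++\eta$. Let $u$ be its weighted spike count on $(\theta_-,\theta_+]$. By (5),
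$$D^{1/4}/2\le u\le2D^{2/3}.$$

This loader dominates every pump and every selector except $S_{q_0}$. Once these are silent, it dominates $U$ and each $R_c$. It also turns on $V$, which turns on $S_{q_0}$. These transitions take time $O(\eta)$. At time $\theta_++\eta$, the following therefore holds with $q=q_0$ and $n=1$.

> At the start of the $n$-th stage $q$, the selector $S_q$ and the trigger of $q$ are on. Every pump has depth at least $u/2$. So does every other selector, except possibly that of the preceding stage. The registers hold their ideal contents up to $O(n^2\eta)$.

**Execution.** We show that this statement passes from each stage to the next while phase 3 lasts. The same induction will show that $n=O(\log D)$, so that the register errors are $o(u)$.

The preceding selector does not inhibit $S_q$. It is dominated by $S_q$, and its remaining spikes only add $O(\eta)$ to other depths. Selector $S_q$ also dominates every other non-successor selector and every pump except $P_q$. These neurons start deep and remain silent. A successor selector receives no excitation while its trigger is silent. Hence $S_q$ stays on until a successor turns on, and the stage unfolds in three parts.

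1. The registers drained by $q$ are deep and silent. Thus $P_q$ rises at speed $1$ and turns on.
2. The pump dominates the trigger of $q$, and all other registers are deep. Up to $O(\eta)$, the registers change by the prescribed vector times the weighted spike count of the pump. This continues until a drained register turns on. It is the correct one, because errors are $o(u)$ and any competing register ideally still holds at least $u/2$.
3. That register stays on and dominates $P_q$, which falls silent within time $\eta$. It also raises the correct successor $S_{q'}$ at speed $1$. The next stage starts when $S_{q'}$ turns on.

Parts 1 and 3 each last at least $0.49u$. The selectors and pumps dominated by $S_q$ therefore end the stage at depth at least $u/2$. So does $P_q$, which sinks at speed $4$ in part 3. An unchosen successor receives no excitation and keeps its depth.

The next pump $P_{q'}$ sinks at speed at least $4$ throughout the stage and must later rise at speed $1$. Stage durations therefore at least double, which gives $n=O(\log D)$.

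It remains to bound the register errors. The sum $d_U+d_V$ changes by $O(\eta)$ per stage, so it equals $u+O(n\eta)$. A stage $\iota_0$ that empties $U$ thus changes $R_c$ by $\pm2u+O(n\eta)$. A stage $\iota_0$ that empties $R_c$ is followed by $\iota_2$. The first fills $V$ and the second empties it, so their pump counts agree up to $O(\eta)$, and $R_c$ is restored up to $O(\eta)$. The total error is $O(n^2\eta)$, which completes the induction.

**The flags.** At a time $t\ge\theta_-$, worker depths are at most $2w_0(t-\theta_-)+O(\eta)$. A stage lasts at most seven times the largest worker depth at its start. For fixed $k$, the first $k+1$ instructions are therefore completed by time $\theta_-+O(u)=\theta_-+o(D)$.

If a flag settles at $1$, its neuron is no longer inhibited. It rises from depth $O(u)$ and stays on. If the flag settles at $0$, its neuron is dominated in every subsequent stage. It becomes deep in the first of them and stays silent. In both cases, the neuron reports its flag from time $\theta_-+o(D)$ until $t_3$.

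Since $\theta_--t_2\le D/(29mB)$, claim (a) follows from (4) and the speeds in phase 3.

For (b), note that $\theta_-+o(D)\le D/(14m)$. Real time does not exceed rescaled time, so this initial period is at most a fraction $36/(14m)$ of $\rho$. The real-time bounds of Lemma 1(i) now give (b). ∎

## Results

### The flags control ergodicity and the stationary rate

**Proposition 2.** *The network constructed above has these properties.*

*(a) If the $Z$-flag settles at $1$, the network is ergodic at $\tau=\infty$.*

*(b) If the $Z$-flag settles at $0$, the network is transient at $\tau=\infty$.*

*(c) From the network and an integer $k$, one can compute a number $\Gamma(k)$ with the following property. Suppose that $\mathbb E\sigma<\infty$ and that the $Y$-flag settles at $y$ by step $k$. Then, for $\tau=\infty$ and for all sufficiently large finite $\tau$,*
$$|\beta_Y-y|\le\frac4m+\frac{\Gamma(k)}{\mathbb E\sigma}.\tag{6}$$

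Computing $\Gamma(k)$ requires no knowledge of when the $Z$-flag settles. This will be essential.

*Proof.* We begin with (b). Let $C_2$ spike, and then let $C_3$ spike many times. Next let every neuron except $C_2$ spike once, ending with $C_3$ and $C_1$. This produces regular states of arbitrarily large size $D$. By Lemma 3, all subsequent rounds at least double the size with probability
$$1-\sum_{n\ge0}O\big((2^nD)^{-1/4}\big)>0.$$
On this event, the chain never returns to $x^*$.

**Decomposition into segments.** Fix a large threshold $D_0\ge2\|x^*\|$. We cut the trajectory into segments, according to the size $D$ of the state at the start of each.

- If $D\le D_0$, the segment is *small* and lasts real time $2$.
- If $D>D_0$ and the state is regular, the segment is one round, capped at rescaled time $4D$.
- If $D_0<D\le20w_0\tau$ and the state is irregular, the segment lasts until the state is regular or has size at most $D/2$. It is capped at rescaled time $TD$.
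- In the remaining case, $D>20w_0\tau$ and the segment lasts real time $2\tau$.

When $\tau=\infty$, we also stop at $\sigma$. On the events of Lemmas 2 and 3, this does not shorten a large segment.

Write $\rho$ for the real duration of a segment and $x'$ for its final state. For a large segment, $\rho\le TD$. By (1), its spike counts and $\|x'\|$ have second moments $O(D^2)$. By the Cauchy–Schwarz inequality, the exceptional events of Lemmas 2 and 3 contribute only $o(D)$ to their expectations. In the fourth case, relaxation gives $\mathbb E\|x'\|\le e^{-2}D+3w_0\tau\le D/2$ for large $\tau$.

Let $\Psi(x)=\|x\|$ if $x$ is irregular and $\Psi(x)=0$ otherwise. For large segments we obtain
$$\mathbb E\Psi(x')\le\tfrac12\Psi(x)+o(D).\tag{7}$$

Call a *sweep* an occurrence of the consecutive spikes $1,\dots,K$ within one unit of real time. With probability at least some $p>0$, a small segment run for its full length contains a sweep. Here $p$ is computable from the network and $D_0$, and does not depend on $\tau$.

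To see this, require $\Pi_i^0=\Pi_i^{\delta/4}=1$ during the first time unit, for every $i$. By (1), each neuron then spikes at most twice. Each also has $x_i\le0$ at some moment. Hence $|x_i|\le\varepsilon(LD_0+2w)$ at the end of that unit. During the next $K$ spikes, all intensities are then bounded above and below by explicit constants, which gives $p$.

For $\tau=\infty$, a sweep leads to $x^*$. The expected number of small segments before $\sigma$ is therefore at most $1/p$.

**Proof of (a).** Put $\Phi(x)=\|x\|+2L\Psi(x)$. For large enough $D_0$, Lemmas 2 and 3(a) give $\mathbb E\Phi(x')\le\frac34\Phi(x)$ for every large segment. Also $\rho\le T\Phi(x)$. The expected time to reach size at most $D_0$ is thus at most $4T\Phi(x)$. By (1), the expected value of $\Phi$ after a small segment is bounded. Since at most $1/p$ small segments are expected, $\mathbb E\sigma<\infty$.

**Proof of (c).** We choose $D_0$ afresh, depending only on the network and $k$. Let $\Delta=|N_Y-y\rho|$, where $N_Y$ counts the spikes of $Y$ in the segment.

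For a large irregular segment, $\mathbb E\Delta\le3TD$. For a large regular segment, Lemma 3 gives $\mathbb E\Delta\le3\,\mathbb E\rho/m+o(D)$ and $\mathbb E\rho\ge D/40$. Together with (7), this gives for every segment
$$\mathbb E[\Delta+10T\Psi(x')]\le10T\Psi(x)+\frac4m\,\mathbb E\rho+c_1\mathbf 1_{\{\text{small}\}},\tag{8}$$
with $D_0$ and $c_1$ computable. Lemma 3(a) has not been used. Set $\Gamma(k)=10TD_0+2c_1/p$.

For $\tau=\infty$, start from $x^*$ and sum (8) over the segments before $\sigma$. Since $\Psi\ge0$, we get
$$\mathbb E\big|N_Y(0,\sigma]-y\sigma\big|\le\frac4m\,\mathbb E\sigma+\Gamma(k).$$
The renewal-reward formula $\beta_Y=\mathbb EN_Y(0,\sigma]/\mathbb E\sigma$ now gives (6).

For finite $\tau$, we bound the frequency of sweeps. Let $Q(H)$ be the expected number of sweeps in $(0,H]$ for the network without relaxation, started at $x^*$. By the elementary renewal theorem, we can fix $H$ with $Q(H)+2\le2H/\mathbb E\sigma$.

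With relaxation, a sweep leaves the state within $O(1/\tau)$ of $x^*$. Drive both networks with the same Poisson measures. Almost surely, no Poisson point lies on the graph of a limiting intensity, so the spike trains on $(0,H]$ coincide for large $\tau$. By (1) and dominated convergence, at most $Q(H)+1$ further sweeps are expected within time $H$ of a sweep, once $\tau$ is large.

Cover all sweeps by disjoint windows of length $H$, each starting at a sweep. The long-run expected frequency of sweeps is then at most $2/\mathbb E\sigma$. That of small segments is at most $2/(p\,\mathbb E\sigma)$.

Now sum (8) over the segments that start before time $t$. Their durations are bounded, since $\tau$ is finite. Dividing by $t$ and letting $t\to\infty$ gives (6). ∎

### Programs that examine their own network

Bound (6) is useful only when $\mathbb E\sigma$ is large. A program can force this.

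First, $\mathbb E\sigma$ is a sum over the finite spike sequences from $x^*$ that do not return to $x^*$, including the empty one. Each term is the probability of the sequence divided by the total intensity at its final state. These terms are positive computable numbers. Thus, for rational $b$, there is a search that terminates exactly when $\mathbb E\sigma>b$.

Second, fix $m$ and a rational $g>0$, and take $\varepsilon=\min(g,\delta^2/16)/w$. The network is then a computable function of $\nu$ and has coupling at most $g$. By Kleene's recursion theorem [17], a program may use its own index, and that index can be computed from the program's description. A program can therefore compute the weights of the network that simulates it.

We define the following subroutine.

> **Boost($b$).** Set the $Z$-flag to $0$. Run the search for $\mathbb E\sigma>b$ on the program's own network. When the search terminates, set the $Z$-flag to $1$.

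**Lemma 4.** *Every call to Boost($b$) terminates, and the network of a program that makes such a call satisfies $\mathbb E\sigma>b$.*

*Proof.* If a call did not terminate, the $Z$-flag would settle at $0$. By Proposition 2(b), we would have $\mathbb E\sigma=\infty$, and the search would terminate. So the call terminates, and its termination certifies that $\mathbb E\sigma>b$. ∎

### Optimal accuracy of rate calculations

We now restore the base rate $h$. Recall that $K$ is an absolute constant.

**Theorem 1.** *For all rational $g,\kappa>0$, there is a computable sequence of $K$-neuron EGL networks $\mathcal N_n$, with rational weights and coupling at most $g$, such that:*

1. *every $\mathcal N_n$ is ergodic at $\tau=\infty$;*
2. *at $\tau=\infty$, and at every finite $\tau$ above a threshold depending on $\mathcal N_n$,*
$$\beta_Y\ge(1-\kappa)h\ \text{ if the $n$-th Turing machine halts},\qquad \beta_Y\le\kappa h\ \text{ otherwise}.$$

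*Proof.* Take $m\ge5/\kappa$, and define a second subroutine.

> **Report($y$).** Set the $Y$-flag to $y$. Find a step $k$ by which $M$ has made this assignment, by replaying $M$ on the program's own index. Call Boost($b$) with a rational $b\ge m\Gamma(k)$.

The replay terminates because the assignment has already been made. Let $\mathcal N_n$ be the network of the following program.

> Call Report($0$). Simulate the $n$-th Turing machine. If it halts, call Report($1$) and then idle forever.

The program makes one or two calls to Boost, and they terminate by Lemma 4. The $Z$-flag therefore settles at $1$, and $\mathcal N_n$ is ergodic by Proposition 2(a).

Let $y$ and $k$ belong to the last call to Report. The $Y$-flag settles at $y$ by step $k$, and $\mathbb E\sigma>m\Gamma(k)$. By (6), $|\beta_Y/h-y|\le5/m\le\kappa$. Finally, $y=1$ exactly when the machine halts. ∎

**Corollary.** *Fix $g>0$. Consider algorithms that receive the rational weights of a $K$-neuron network with $\tau=\infty$ and coupling at most $g$, and estimate the rate of a given neuron. They need only terminate on ergodic networks. The infimum $\operatorname{err}(g)$ of their worst-case errors on ergodic networks satisfies*
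$$\frac h2\le\operatorname{err}(g)\le e^g\,\frac h2.$$
*The lower bound also holds for algorithms that must produce, from the weights alone, one estimate valid for all sufficiently large finite $\tau$.*

*Proof.* By Proposition 1, the constant guess $e^gh/2$ gives the upper bound. Suppose that an algorithm has worst-case error less than $(1/2-\kappa)h$ for some rational $\kappa>0$. Apply Theorem 1 with a rational coupling bound at most $g$. Comparing the algorithm's output on $\mathcal N_n$ with $h/2$ then decides whether the $n$-th machine halts, which is impossible. ∎

### Exact complexity of ergodicity

A property is $\Sigma^0_2$ if it has the form "there exists $b$ such that, for all $j$, a decidable relation holds". It is $\Sigma^0_2$-complete if, in addition, every such property reduces to it by a computable map. A standard example is the finiteness of the $n$-th computably enumerable set [17].

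**Theorem 2.** *For every rational $g>0$, ergodicity at $\tau=\infty$ of $K$-neuron EGL networks with rational weights and coupling at most $g$ is $\Sigma^0_2$-complete.*

*Proof.* A network is ergodic exactly when there is an integer $b$ for which the search for $\mathbb E\sigma>b$ never terminates. So ergodicity is $\Sigma^0_2$.

Given $n$, consider the program that sets the $Z$-flag to $1$ and enumerates the $n$-th computably enumerable set. It calls Boost($j$) when the $j$-th distinct element appears. If the set is finite, the $Z$-flag settles at $1$ and the network is ergodic. If the set is infinite, Lemma 4 gives $\mathbb E\sigma>j$ for every $j$, so the network is not ergodic. ∎

## Discussion

### Consequences for mean-field calculations

The difficulty met in [3] as $\tau\to\infty$ cannot be removed for general networks by a better treatment of the single-neuron delay equation. The Corollary applies to every terminating procedure. This includes any implementation of the RMF equations, of their pair version [2], or of a closure of higher order. It also covers procedures that inspect the whole network before choosing their order of approximation.

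Simulation faces the same limit. By (1), the expected spike count from $x^*$ over a given finite duration is computable. Hence no computable rule for choosing that duration keeps the bias below $(1/2-\kappa)h$ on all weakly coupled ergodic networks without relaxation, for any $\kappa>0$.

### Role of the modeling assumptions

Both inhibition and slow relaxation are needed. Without inhibition, all potentials are nonnegative at stationarity, so $h\le\beta_i\le e^gh$.

With relaxation, $\mathbb E|ax_i|\le g\tau\max_j\beta_j$. Jensen's inequality and Proposition 1 then give
$$h\exp(-ge^gh\tau)\le\beta_i\le e^gh.$$
At fixed $\tau$, the guess $\beta_i=h$ therefore becomes exact as $g\to0$. Taking $\tau\to\infty$ first changes the limiting optimal error from $0$ to $h/2$.

### Biophysical relevance and limitations

These are worst-case results, and they are consistent with the accuracy observed in [3] for physiological parameters. Our networks rely on exact ratios between weights and do not obey Dale's law. We have not tried to minimize $K$. The threshold on $\tau$ in Theorem 1 can be extremely large, and the theorem does not exclude algorithms that take a finite $\tau$ as input and whose cost grows with it.

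Any accuracy guarantee for a rate calculation at $\tau=\infty$ that improves on $h/2$ must thus restrict the network beyond ergodicity and weak coupling. Whether Dale's law or symmetry of the weights would suffice remains open.
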